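# Are Vendi Scores Harder to Estimate than Discrete Entropies? Sampling from the Kernel Spectrum at No Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The population Vendi score of a generative model is the exponential entropy of the eigenvalues of its kernel covariance operator. These eigenvalues form a probability distribution, but the evaluator cannot sample from it and sees only a kernel matrix. We prove that this restriction is asymptotically free. For every normalized kernel and every data distribution, a kernel matrix of $(1+\delta)n$ samples can be converted into $n$ independent draws, up to renaming of symbols, from a distribution within $\ell_1$-distance $O(n^{-c\delta})$ of the population spectrum. The conversion has vanishing total variation error, and $\delta$ may tend to zero. Hence any spectral quantity that is stable under this perturbation has the same sample complexity as its discrete counterpart, up to a factor $1+o(1)$ and a vanishing change in accuracy. This covers the order-1 Vendi and truncated Vendi scores and the Vendi scores of all non-integer orders. We also show that $N$ samples predict the empirical Vendi score up to sample size of order $N\log N$, and no further.

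## 1 Introduction

The Vendi score (Friedman and Dieng, 2023) measures the diversity of generated data through the eigenvalues of a kernel matrix. Ospanov and Farnia (2025) observed that, with a Gaussian kernel, it is still growing at 20,000 samples. They proved that roughly $d$ samples suffice in feature dimension $d$, and introduced a $t$-truncated score for which roughly $t$ samples suffice in any dimension. Their results concern the empirical scores, and leave open what the best estimator can learn from a kernel matrix.

There is a natural benchmark. For the kernel $k(x,x')=\mathbf 1\{x=x'\}$, the population spectrum is the data distribution itself, and each sample is a draw from it. Estimating a Vendi score is then estimating a discrete entropy. General kernels appear harder, because every sample is spread over unknown eigenvectors, and these cannot be learned from fewer samples than dimensions.

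A comparison of the two problems must be tight to be useful. Optimal discrete estimators improve on the empirical entropy by one logarithmic factor, so a reduction that loses a logarithm loses the entire improvement. We give a reduction that does not even lose a constant factor.

### 1.1 Our Results on Sampling from the Spectrum

Theorem 1 turns a kernel matrix of $(1+\delta)n$ samples into a discrete sample of size $n$ from a slight perturbation of the spectrum. Any algorithm for a symmetric property of discrete distributions can be run on this sample unchanged. The property need not be a sum over eigenvalues, and the algorithm need not be linear.

Two ideas underlie the proof. First, the Fourier transform of the square roots of the eigenvalues can be estimated with the same noise exponent as in the discrete problem. Second, the low-frequency part of this noise can be absorbed into a small change of the spectrum, while $n$ discrete samples cannot detect the high-frequency part.

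### 1.2 Our Results on Vendi Scores

The reduction has three consequences:

- Kernel and discrete minimax errors agree at sample sizes within a factor $1+o(1)$, for every stable spectral functional (Corollary 1).
- This applies to the order-1 Vendi and truncated Vendi scores, and to all non-integer orders (Corollary 2).
- The growth curve of the empirical Vendi score can be extrapolated by a factor of order $\log N$, which is optimal (Corollary 3).

## 2 Related Works

**Convergence of kernel entropies.** Bach (2022) and Ospanov and Farnia (2025) bound the error of empirical kernel entropies. Farnia, Jalali and Ospanov (2026) prove that the expected log-Vendi score increases with the sample size, and discuss the analogy with the bias of discrete entropy.

**Spectrum estimation.** The closest work is by Kong and Valiant (2017). They estimate covariance spectra from sublinearly many samples when the data are linear images of vectors with independent coordinates. We use the same unbiased cycle statistics, which they credit to Li, Nguyen and Woodruff (2014). Koltchinskii (2024) treats trace functionals in Gaussian models. Our result needs no distributional assumption. Its analogue for copies of a quantum state is false, since entropy estimation there needs $d^{2-o(1)}$ copies (Fanizza, O'Donnell and Wadhwa, 2026).

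**Symmetric properties of discrete distributions.** Entropy estimation on $d$ symbols takes $\Theta(d/\log d)$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Acharya et al. (2017) study Rényi entropies, and Orlitsky, Suresh and Wu (2016) establish the $N\log N$ horizon for unseen species. P. Valiant (2011) treats all $\ell_1$-continuous symmetric properties, up to subpolynomial factors. Random priors with added background mass are familiar from the lower bounds in this literature. Here they are used to justify an algorithm.

## 3 Preliminaries

### 3.1 Kernel Covariance and Vendi Scores

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in the unit sphere of a separable real Hilbert space. The kernel matrix of independent samples $x_1,\dots,x_N\sim P_X$ is $K=[k(x_i,x_j)]$.

The *population spectrum* $\lambda$ is the nonincreasing sequence of eigenvalues of $\widetilde C_X=\mathbb E[\phi(x)\phi(x)^\top]$. It belongs to $\Delta_d$, the set of nonincreasing probability vectors with at most $d$ nonzero entries. Here $d$ is a known bound on the rank, and $d=\infty$ is allowed. The population scores are

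$$\mathrm{Vendi}_\alpha(\lambda)=\Big(\sum_i\lambda_i^\alpha\Big)^{\frac1{1-\alpha}},\qquad \mathrm{Vendi}_1(\lambda)=\exp\Big(\sum_i\lambda_i\log\frac1{\lambda_i}\Big).$$

The truncated score $\mathrm{Vendi}^{(t)}_1$ applies the second formula to the $t$ numbers $\lambda_i+\frac1t\sum_{j>t}\lambda_j$, $i\le t$.

### 3.2 Profiles and Minimax Errors

The *profile* of a discrete sample records, for each $r\ge1$, how many symbols occur exactly $r$ times. Let $\mathsf P^n_\lambda$ be the law of the profile of $n$ independent draws from $\lambda$.

For $\theta:\Delta_d\to\mathbb R$, let $R_{\rm disc}(\the\theta,n)$ be the infimum of all $\varepsilon$ such that some randomized function of the profile is within $\varepsilon$ of $\theta(\lambda)$ with probability at least $2/3$, for every $\lambda\in\Delta_d$. The names of the symbols are of no additional help, since they can be assigned at random.

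Define $R_{\rm ker}(\theta,N)$ in the same way for functions of the $N\times N$ kernel matrix. Its guarantee must hold for all kernels and distributions whose spectrum lies in $\Delta_d$.

## 4 Sampling from the Population Spectrum

Fix an order $\alpha>0$ and write $D=\min\{n,d\}$.

**Definition 1.** The neighborhood $\mathcal N_\eta(\lambda)$ consists of all $\lambda'\in\Delta_d$ such that

$$\sum_i\big|\lambda_i'^{\,q}-\lambda_i^q\big|\le\eta\Big(\sum_i\lambda_i^q+\frac{D}{n^q}\Big)\qquad\text{for }q\in\{1,\alpha\}.$$

In particular, its members satisfy $\|\lambda'-\lambda\|_1\le2\eta$.

**Theorem 1.** *There is a constant $C_\alpha$ with the following property. Let $n\ge3$, $d\ge2$, and*

$$C_\alpha\frac{\log\log n}{\log D}\le\delta\le1,\qquad N=\lceil(1+\delta)n\rceil,\qquad \eta=D^{-\frac{\delta}{1400(1+\alpha)}}.$$

*A randomized procedure, depending only on $(n,d,\delta,\alpha)$, computes from the $N\times N$ kernel matrix a distribution $Q$ on profiles. For every normalized kernel and every $P_X$ with spectrum $\lambda\in\Delta_d$, with probability at least $1-\eta$ there is a probability measure $\pi$ on $\mathcal N_\eta(\lambda)$ such that*

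$$\mathrm{TV}\Big(Q,\ \int\mathsf P^n_{\lambda'}\,d\pi(\lambda')\Big)\le\eta .$$

*Proof.* See Appendix A.2.

The procedure uses the parameters

$$L=\log n,\quad\kappa=1+\tfrac\delta4,\quad\nu=\kappa n,\quad B=\eta^{-7},\quad s=B^{-1/3},\quad b=DB^{-\alpha-2}.$$

It separates small from large eigenvalues with the weights $\chi(a)=e^{-2a/B}$ and $\psi(a)=1-\chi(a)$. We also set $\beta=1+1/B$ and

$$G_r(v)=e^{-\beta v^2}\frac{v^{2r}}{r!},\qquad \widehat G_r(\xi)=\int_{\mathbb R}G_r(v)\cos(\xi v)\,dv,\qquad g_\xi(z)=e^{-z/B}\cos(\xi\sqrt z)=\sum_{p\ge0}g_{\xi,p}z^p .$$

**Definition 2 (the sampler).** Draw $N_0\sim\mathrm{Poi}(\kappa\nu)$. If $N_0>N$, let $Q$ be arbitrary. Otherwise, compute

$$U(\xi)=\sum_{p\ge1}\frac{g_{\xi,p}}{\kappa^p}\sum_{\substack{i_1,\dots,i_p\le N_0\\ \text{distinct}}}K_{i_1i_2}K_{i_2i_3}\cdots K_{i_pi_1},$$

$$\widehat m_r=\max\Big\{0,\ b\,\widehat G_r(0)+\frac{1-s}{2\pi}\int_{|\xi|\le10\sqrt L}\widehat G_r(\xi)U(\xi)\,d\xi\Big\},$$

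and the sorted eigenvalues $\hat a_i$ of $\frac\nu NK$. Then $Q$ is the law of the profile produced by these independent steps:

1. For each $r\ge1$, create $\mathrm{Poi}(\widehat m_r)$ new symbols with $r$ copies each.
2. For each $i$, with probability $(1-s)\psi(\hat a_i)$, create a new symbol with $\mathrm{Poi}(\hat a_i)$ copies.
3. Return the profile of $n$ copies chosen uniformly without replacement, or an arbitrary profile if there are fewer than $n$.

Like the truncated Vendi score, the sampler trusts only the large empirical eigenvalues. It replaces the others by estimated counts, whose accuracy comes from the next theorem.

**Theorem 2.** *In the setting of Theorem 1, let $a_i=\nu\lambda_i$, and compute $U(\xi)$ from $N_0\sim\mathrm{Poi}(\kappa\nu)$ samples. For every $\xi\in\mathbb R$,*

$$\mathbb E\,U(\xi)=T(\xi):=\sum_i\big(g_\xi(a_i)-1\big),\qquad \operatorname{Var}U(\xi)\le\frac{CBD}{\delta}\exp\Big(\frac{\xi^2}{4(1+\delta/6)}\Big),$$

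*where $C$ is an absolute constant.*

*Proof.* See Appendix A.1.

Discrete sampling damps frequency $\xi$ by about $e^{-\xi^2/8}$. The standard deviation above grows slightly more slowly than $e^{\xi^2/8}$. This match of exponents is why the overhead tends to one.

The sum defining $U$ has exponentially many terms, but it need not be enumerated.

**Theorem 3.** *Let $\omega_j=2e^{\mathrm i\vartheta_j}$ be independent, where $\vartheta_j$ has density $(1+\cos\vartheta)/2\pi$ on $[-\pi,\pi]$. Let $\zeta_j$ be the eigenvalues of $[\kappa^{-1}K_{ij}\omega_j]_{i,j\le N_0}$. Theorem 1 remains true if $U(\xi)$ is replaced by the average of $n^{O(1)}$ independent copies of $\sum_j(g_\xi(\zeta_j)-1)$.*

*Proof.* See Appendix A.3.

## 5 Consequences for Vendi Scores

For $\theta:\Delta_d\to\mathbb R$, define

$$\mathrm{osc}(\theta)=\sup\big\{|\theta(\lambda')-\theta(\lambda)|:\lambda\in\Delta_d,\ \lambda'\in\mathcal N_\eta(\lambda)\big\}.$$

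**Corollary 1.** *In the setting of Theorem 1, every $\theta$ satisfies*

$$R_{\rm disc}(\theta,N)\le R_{\rm ker}(\theta,N)\le R_{\rm disc}(\theta,n)+\mathrm{osc}(\theta).$$

*The upper bound holds even if the kernel estimator must succeed with probability $1-2\eta$.*

*Proof.* See Appendix A.4.

If $\theta$ is $1$-Lipschitz in $\ell_1$, then $\mathrm{osc}(\theta)\le2\eta$. The corollary also says something about the discrete problem itself. For a stable property, increasing the sample size by a factor $1+o(1)$ raises the success probability from $2/3$ to $1-o(1)$, at a vanishing cost in accuracy.

**Corollary 2.** *In the setting of Theorem 1:*

*(a) $\mathrm{osc}(\log\mathrm{Vendi}_1)=O(\eta\log(d/\eta))$.*

*(b) $\mathrm{osc}(\log\mathrm{Vendi}_1^{(t)})=O(\eta\log(t/\eta))$, including when $d=\infty$.*

*(c) For $\alpha\ne1$, put $\eta'=\eta\,(1+d^{\max\{1,\alpha\}}/n^\alpha)$. If $\eta'\le\frac12$, then $\mathrm{osc}(\log\mathrm{Vendi}_\alpha)=O_\alpha(\eta')$.*

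*Proof.* See Appendix A.4.

Suppose that $\log n$ is of order $\log d$, or of order $\log t$ in case (b). The choice $\delta=(\log n)^{-1/2}$ makes (a) and (b) vanish. In particular, the order-1 Vendi score takes $\Theta(d/\log d)$ samples at small fixed relative error, with no loss in the leading constant.

A slowly vanishing $\delta$ makes (c) vanish whenever $n\ge d^{\max\{1,1/\alpha\}-o(1)}$. For non-integer $\alpha$ and small fixed error, the discrete problem already requires this many samples (Acharya et al., 2017).

Finally, we return to the growth of the empirical score.

**Corollary 3.** *There are absolute constants $c,C>0$ such that the following hold for large $N$.*

*(a) If $N\le M\le cN\log N$, then the kernel matrix of $x_1,\dots,x_N$ suffices to predict $\log\mathrm{Vendi}_1(x_1,\dots,x_M)$ within $CM/(N\log N)$, with probability at least $1-N^{-c}$. This holds for every normalized kernel and every $P_X$.*

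*(b) If $M\ge CN\log N$, then no predictor achieves error $c$ with probability $3/4$ for all kernels and distributions.*

*Proof.* See Appendix A.4.

## 6 Conclusion

For stable spectral quantities, a kernel matrix is asymptotically as informative, in the worst case, as a sample of the same size from the eigenvalues. The statistical limits of the Vendi scores considered here are therefore those of discrete entropies.

The result is asymptotic, and our exponent is too small to give useful guarantees at practical sample sizes. It says nothing at accuracies finer than the perturbation. In particular, it does not cover integer orders $\alpha\ge2$ at sample sizes polynomially smaller than $d$. We do not know whether the perturbation can be removed while the overhead stays at $1+o(1)$.

## References

- J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*.
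- F. Bach (2022). Information theory with kernel methods. *IEEE Trans. Inf. Theory*.
- M. Fanizza, R. O'Donnell, C. Wadhwa (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- F. Farnia, M. Jalali, A. Ospanov (2026). Exposing diversity bias in deep generative models. arXiv:2602.14682.
- D. Friedman, A. B. Dieng (2023). The Vendi score. *TMLR*.
- J. Jiao, K. Venkat, Y. Han, T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- V. Koltchinskii (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.
- W. Kong, G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.*
- G. Last, M. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*.
- Y. Li, H. Nguyen, D. Woodruff (2014). On sketching matrix norms and the top singular vector. *SODA*.
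- S. Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- A. Orlitsky, A. T. Suresh, Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- A. Ospanov, F. Farnia (2025). Do Vendi scores converge with finite samples? *UAI*; arXiv:2410.21719.
- L. Paninski (2003). Estimation of entropy and mutual information. *Neural Comput.*
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- G. Valiant, P. Valiant (2011). Estimating the unseen. *STOC*.
- P. Valiant (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*
- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

## Appendix A: Proofs

The symbol $\lesssim$ hides a constant and a fixed power of $L$, both depending only on $\alpha$. We have $B=D^{\delta/(200(1+\alpha))}$ and $1/\delta\lesssim1$. Taking $C_\alpha$ large makes $n$ large, and makes $B$ exceed any prescribed constant times any prescribed power of $L$. We use this throughout.

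We identify a sample with its feature vector $x$. Let $m$ be $\nu$ times the law of $x$, and let $A=\int xx^\top dm$. The eigenvalues of $A$ are $a_i=\nu\lambda_i$.

### A.1 Proof of Theorem 2

Write $g=g_\xi$. The samples form a Poisson process with intensity $\kappa m$. The $p$th cycle sum is at most $N_0^p$ in absolute value, and $\sum_p|g_{\xi,p}|y^p\le e^{y/B+|\xi|\sqrt y}$. Hence $U$ is square integrable and may be averaged term by term. By the Mecke formula, the $p$th cycle sum has mean $\kappa^p\operatorname{tr}A^p$. This gives $\mathbb EU=T(\xi)$.

For a square-integrable function of a Poisson process, the Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that

$$\operatorname{Var}U=\sum_{j\ge1}\frac{\kappa^j}{j!}\int\big(\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_j}U\big)^2\,dm^j,$$

where $\nabla_x$ is the increment caused by adding the point $x$.

The iterated difference retains exactly the cycles that visit all of $x_1,\dots,x_j$. Rotate each such cycle to begin at $x_1$, and average over its other points. The result is $\kappa^{-j}$ times the sum, over the $(j-1)!$ cyclic orders of the arguments, of

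$$I_j=\sum_pp\,g_{\xi,p}\sum_{e_1+\dots+e_j=p-j}\ \prod_{l=1}^jx_l^\top A^{e_l}x_{l+1}=\frac1{2\pi\mathrm i}\oint g'(z)\prod_{l=1}^jx_l^\top R(z)x_{l+1}\,dz .$$

Here $x_{j+1}=x_1$ and $R(z)=(z-A)^{-1}$. Consequently,

$$\operatorname{Var}U\le\sum_{j\ge1}\frac{j!}{\kappa^jj^2}\,\|I_j\|^2_{L^2(m^j)}.\tag{1}$$

Integration by parts writes $I_j$ as a sum of $j$ contour integrals of $g(z)$ against a cycle in which one factor $R$ is replaced by $R^2$. Deform the contour to the parabola $z=w^2$, where $w=u+\mathrm i\sigma$, $u\in\mathbb R$, and

$$\sigma^2=\frac{j}{4\kappa_0}\ge\frac j5,\qquad\kappa_0=1+\frac\delta5 .$$

This is allowed because the parabola encloses $[0,\nu]$ and $g$ decays exponentially inside it.

For $a\ge0$ we have $|z-a|^2=(|w|^2-a)^2+4a\sigma^2$. Also $|z-a|=|w-\sqrt a|\,|w+\sqrt a|$, where the smaller factor is at least $\sigma$ and the larger is at least $|w|$. Thus

$$|z-a|\ge2\sigma\sqrt a,\qquad|z-a|\ge\sigma|w|\ge\sigma^2.\tag{2}$$

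It follows that $\|A^{1/2}R\|\le1/(2\sigma)$, that $\|R\|\le1/(\sigma|w|)$, and that

$$\int\|Rx\|^2dm=\sum_i\frac{a_i}{|z-a_i|^2}\le\min\Big\{\frac\nu{\sigma^4},\frac d{4\sigma^2}\Big\}\le\frac{7D}{\sigma^2}.$$

Bound the distinguished factor by $|x_j^\top R^2x_1|\le\|R\|\,\|Rx_1\|$. Then integrate the squared cycle over $x_j,x_{j-1},\dots,x_2$ in turn. Each integration contributes at most $\|A^{1/2}R\|^2$. Integrating over $x_1$ last shows that the cycle has $L^2(m^j)$-norm at most

$$\frac{2\sqrt{7D}}{\sigma|w|}\,(2\sigma)^{-j}.$$

Put $M_\xi=\exp\big(\xi^2/(8(1+\delta/6))\big)$. We have $|\xi|\sigma\le\log M_\xi+2(1+\delta/6)\sigma^2$ and $B\ge15/\delta$. Therefore

$$|g(w^2)|\le e^{(\sigma^2-u^2)/B+|\xi|\sigma}\le M_\xi\,e^{2\kappa_0\sigma^2-u^2/B}=M_\xi\,e^{j/2-u^2/B}.$$

Since $|dz|=2|w|\,du$, Minkowski's inequality gives

$$\frac{\|I_j\|^2}{j^2}\le\frac{CM_\xi^2BD}{\sigma^2}\Big(\frac{e\kappa_0}j\Big)^j .$$

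As $j!\le e\sqrt j\,(j/e)^j$, the $j$th term of (1) is at most $CM_\xi^2BD(\kappa_0/\kappa)^j$. Summing the geometric series proves the theorem. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *For $r\ge1$ and $\xi\in\mathbb R$,*

$$\widehat G_r(0)\ge\frac{\beta^{-r}}{2\sqrt r},\qquad|\widehat G_r(\xi)|\le\sqrt\pi\,\beta^{-r}e^{-\xi^2/(8\beta)}.$$

*Proof.* We have $\widehat G_j(0)=\Gamma(j+\frac12)/(j!\,\beta^{j+1/2})$, and $(j+\frac12)^{-1/2}\le\Gamma(j+\frac12)/j!\le\sqrt\pi$. This gives the first bound.

For the second, assume $\xi\ge0$ and shift the integral $\int G_r(v)e^{\mathrm i\xi v}dv$ to the line $\operatorname{Im}v=\sigma\ge0$. Expanding $(u^2+\sigma^2)^r$ gives

$$|\widehat G_r(\xi)|\le e^{-\xi\sigma+\beta\sigma^2}\sum_{j=0}^r\frac{\sigma^{2(r-j)}}{(r-j)!}\,\widehat G_j(0)\le\sqrt\pi\,\beta^{-r}e^{-\xi\sigma+2\beta\sigma^2}.$$

Take $\sigma=\xi/(4\beta)$. ∎

**Lemma 2.** *With probability at least $1-1/n$, all $i$ satisfy $|\hat a_i-a_i|\le C(\sqrt{La_i}+L)$.*

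*Proof.* We use the following form of the operator Bernstein inequality (Minsker, 2017). Let $X_j$ be independent, centered and self-adjoint, with $\|X_j\|\le v$, $\|\sum\mathbb EX_j^2\|\le v$ and $\operatorname{tr}\sum\mathbb EX_j^2\le\nu v$. Then, with probability at least $1-p$,

$$\Big\|\sum X_j\Big\|\le C\Big(\sqrt{v\log(\nu/p)}+v\log(\nu/p)\Big).$$

Let $\widehat A=\frac\nu N\sum_{j\le N}x_jx_j^\top$, whose eigenvalues are the $\hat a_i$. The summands of $(A+h)^{-1/2}(\widehat A-A)(A+h)^{-1/2}$ satisfy these hypotheses with $v=1/h$. By a union bound, with probability at least $1-1/n$, all integers $h\in[L,2\nu]$ satisfy

$$\pm(\widehat A-A)\preceq C\sqrt{L/h}\,(A+h).$$

The min–max principle gives $|\hat a_i-a_i|\le C\sqrt{L/h}\,(a_i+h)$. (If $C\sqrt{L/h}>1$, the lower bound on $\hat a_i$ is trivial.) Take $h=\lceil a_i+L\rceil$. ∎

**Step 1: a good event.** Extend the sample to an infinite sequence, so that $U$ is always defined. Put

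$$E(\xi)=U(\xi)\mathbf 1\{|\xi|\le10\sqrt L\}-T(\xi).$$

Since $|T(\xi)|\le\nu(1+\xi^2)$, we have $|T(\xi)|\le Ce^{\xi^2/10}$ for $|\xi|>10\sqrt L$. Together with Theorem 2, this gives

$$\mathbb E|E(\xi)|\lesssim\sqrt{BD}\,M_\xi\qquad\text{for all }\xi.\tag{3}$$

Let $\tau=\sqrt{\log D}$, and define

$$X=\int_{|\xi|\le\tau}|E(\xi)|\,d\xi,\qquad Y=\int_{|\xi|>\tau}e^{-\xi^2/(8\beta)}|E(\xi)|\,d\xi .$$

We have $1/\beta-1/(1+\delta/6)\ge\delta/7-1/B\ge\delta/8$. Hence (3) yields

$$\mathbb EX\lesssim\sqrt{BD}\,D^{1/8},\qquad\mathbb EY\lesssim\sqrt{BD}\,D^{-\delta/64}\le\sqrt{BD}\,B^{-3(1+\alpha)}.$$

Since $b\ge D^{0.99}$, it follows that $\mathbb E[X/b]\lesssim D^{-1/3}$. The definition of $b$ also gives $\mathbb E[B^{3/4}Y/\sqrt b]\lesssim B^{-3/4}$. Moreover, $\kappa\nu\le(1+9\delta/16)n$, so $\mathbb P(N_0>N)\le1/n$.

By Markov's inequality, with probability at least $1-\eta$ the conclusion of Lemma 2 holds and

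$$N_0\le N,\qquad X\le b,\qquad B^{3/4}Y/\sqrt b\le B^{-3/8}.\tag{4}$$

Fix such an outcome. We may also assume that at most $d$ of the $\hat a_i$ are nonzero, which holds almost surely. All probabilities below are conditional on this outcome.

**Step 2: a random spectrum that explains the output.** Define

$$f(v)=\frac1{2\pi}\int_{|\xi|\le\tau}E(\xi)\cos(\xi v)\,d\xi ,$$

so that $|f|\le b/2$ by (4). Let $\mu_0$ be the image under $v\mapsto v^2$ of the positive measure $\big(b+(1-s)f(v)\big)e^{-v^2/B}dv$ on $\mathbb R$.

Form a random multiset $\{a_i'\}$ from two independent parts:

- the points of a Poisson process with intensity $\mu=\mu_0+(1-s)\sum_{a_i>0}\chi(a_i)\delta_{a_i}$;
- the numbers $\hat a_i$, each retained independently with probability $(1-s)\psi(\hat a_i)$.

Give each point $a_i'$ its own symbol, with $\mathrm{Poi}(a_i')$ copies. The second part reproduces step 2 of the sampler exactly. In the first part, the numbers of symbols with $r=1,2,\dots$ copies are independent Poisson variables with means $m_r=\int e^{-a}\frac{a^r}{r!}\,d\mu(a)$.

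For $r\ge1$ we have $\int\widehat G_r=2\pi G_r(0)=0$. Fourier inversion therefore gives

$$\sum_i\chi(a_i)e^{-a_i}\frac{a_i^r}{r!}=\sum_ie^{-a_i/B}G_r(\sqrt{a_i})=\frac1{2\pi}\int\widehat G_r(\xi)T(\xi)\,d\xi .$$

It follows that

$$m_r=b\,\widehat G_r(0)+\frac{1-s}{2\pi}\Big(\int_{\mathbb R}\widehat G_rT+\int_{|\xi|\le\tau}\widehat G_rE\Big).$$

Also $m_r\ge\frac b2\widehat G_r(0)$, because $|f|\le b/2$. Before its positive part is taken, $\widehat m_r$ differs from $m_r$ by exactly $\frac{1-s}{2\pi}\int_{|\xi|>\tau}\widehat G_rE$. Lemma 1 thus gives $|\widehat m_r-m_r|\le\beta^{-r}Y$.

Two products of Poisson laws with means $\widehat m_r$ and $m_r$ have Hellinger affinity $\exp(-\frac12\sum_r(\sqrt{\widehat m_r}-\sqrt{m_r})^2)$. Their total variation distance is therefore at most

$$\Big(\sum_r\frac{(\widehat m_r-m_r)^2}{m_r}\Big)^{1/2}\le\frac{2Y}{\sqrt b}\Big(\sum_r\sqrt r\,\beta^{-r}\Big)^{1/2}\le\frac{CB^{3/4}Y}{\sqrt b}\le CB^{-3/8}.\tag{5}$$

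**Step 3: the random spectrum is close to the true one.** Fix $q\in\{1,\alpha\}$ and put $S_q=D+\sum_ia_i^q$. We may assume $S_q<\infty$, since otherwise the condition for $q$ in Definition 1 is void.

Let $Z(t)=\#\{i:a_i>t\}$, $Z'(t)=\#\{i:a_i'>t\}$ and $\bar Z=\mathbb EZ'$. Write $\|F\|=\int_0^\infty qt^{q-1}|F(t)|\,dt$. After sorting,

$$\sum_i|a_i'^{\,q}-a_i^q|=\|Z'-Z\|.$$

We first bound $\|\bar Z-Z\|$. Call $i$ *small* if $a_i\le L^2$, and *large* otherwise.

For small $i$, Lemma 2 gives $\hat a_i\lesssim1$. Hence $\sum_{\rm small}(a_i+\hat a_i)\lesssim D$.

For large $i$, it gives $|\hat a_i-a_i|\le a_i/2$ and $|\hat a_i-a_i|\lesssim\sqrt{a_i}$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(a)\le\min\{2a/B,\sqrt{2a/B}\}$. So large indices satisfy

$$|\psi(\hat a_i)-\psi(a_i)|\le\psi(a_i)\frac{|\hat a_i-a_i|}{a_i}\lesssim B^{-1/2},\qquad\psi(a_i)\,|\hat a_i^q-a_i^q|\lesssim B^{-1/2}a_i^q .$$

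There are at most $D$ large indices. Each small index contributes $\lesssim(a_i+\hat a_i)/B$ to either sum below. We obtain

$$\sum_i|\psi(\hat a_i)-\psi(a_i)|\lesssim\frac D{\sqrt B},\qquad\sum_i\big\|\psi(\hat a_i)\mathbf 1_{[0,\hat a_i)}-\psi(a_i)\mathbf 1_{[0,a_i)}\big\|\lesssim\frac{S_q}{\sqrt B}.\tag{6}$$

For $p\in\{0,1,\alpha\}$, the added measure satisfies

$$\int a^p\,d\mu_0\lesssim bB^{p+1/2}\le D/\sqrt B.\tag{7}$$

Since $\chi+\psi=1$, (6) and (7) give $\|\bar Z-Z\|\lesssim(s+B^{-1/2})S_q\lesssim sS_q$.

Next we bound the fluctuations. For $t\le BL$, the inequality $\operatorname{Var}Z'(t)\le\bar Z(t)$ gives

$$\mathbb E|Z'(t)-\bar Z(t)|\le\sqrt{\bar Z(t)}\le\bar Z(t)/B+B.$$

This range contributes $\lesssim S_q/B+B^{q+1}\lesssim S_q/B$, because $B^{q+2}\le D$.

For $t>BL$, the Poisson part of $Z'(t)$ has mean at most $n^{-2}Z(t)+\mu_0(t,\infty)$. Every $\hat a_i>t$ is retained with probability at least $1-2s$. Hence

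$$\mathbb E|Z'(t)-\bar Z(t)|\le2n^{-2}Z(t)+2\mu_0(t,\infty)+4s\bar Z(t).$$

Altogether, $\mathbb E\|Z'-Z\|\lesssim B^{-1/3}S_q$. Outside an event of probability $\lesssim B^{-1/6}$, we therefore have

$$\sum_i|a_i'^{\,q}-a_i^q|\le B^{-1/6}S_q\qquad\text{for }q\in\{1,\alpha\}.\tag{8}$$

**Step 4: rank and normalization.** Suppose $d<\infty$. By (6) and (7), the expected number of points $a_i'$ exceeds $(1-s)d$ by $\lesssim d/\sqrt B$, so it is at most $(1-s/2)d$. The variance of this number is at most $d$. By Chebyshev's inequality, there are more than $d$ points with probability at most $4/(s^2d)\le B^{-1}$.

Let $\mathcal G$ be the event that (8) holds and there are at most $d$ points. Put $\nu'=\sum_ia_i'$ and $\lambda'=a'/\nu'$. On $\mathcal G$, (8) with $q=1$ gives $|\nu'/\nu-1|\le2B^{-1/6}$. Hence $\nu'\ge(1+\delta/8)n$, and

$$\sum_i|\lambda_i'^{\,q}-\lambda_i^q|\lesssim B^{-1/6}\,\frac{S_q}{\nu^q}.$$

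Since $\eta=B^{-1/7}$ and $\nu\ge n$, we have $\lambda'\in\mathcal N_\eta(\lambda)$ on $\mathcal G$.

Given $a'$, the total number of copies is $\mathrm{Poi}(\nu')$. On $\mathcal G$, it is at least $n$ with probability at least $1-1/n$. Given this total, the copies in random order are independent draws from $\lambda'$. Step 3 of the sampler then returns a profile with law $\mathsf P^n_{\lambda'}$.

Let $\pi$ be the law of $\lambda'$ conditioned on $\mathcal G$. By (5),

$$\mathrm{TV}\Big(Q,\int\mathsf P^n_{\lambda'}\,d\pi\Big)\le CB^{-3/8}+\mathbb P(\mathcal G^c)+\frac1n\le\eta .\qquad∎$$

### A.3 Proof of Theorem 3

Condition on the data, with $N_0\le N$. The nonzero $\zeta_j$ are the nonzero eigenvalues of $W=\kappa^{-1}\sum_j\omega_jx_jx_j^\top$, acting on the span of the samples.

We have $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^p=0$ for $p\ge2$. Averaging $\operatorname{tr}W^p$ therefore removes exactly the cycles with a repeated index. Thus $V=\sum_j(g_\xi(\zeta_j)-1)$ has mean $U(\xi)$.

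It suffices to show that $\mathbb E|V|^2\le n^{O(1)}$ for $|\xi|\le10\sqrt L$. The real part of an average of $n^{O(1)}$ copies then has conditional variance at most one. This preserves (3), which is the only property of $U$ used in Appendix A.2.

Let $W_0=\mathbb EW$. For an integer $1\le h\le N$, put $y_j=\kappa^{-1/2}(W_0+h)^{-1/2}x_j$. Then $\sum_j(y_jy_j^\top)^2\preceq h^{-1}I$.

The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centered self-adjoint matrices of size at most $N$, with $X_j^2\preceq A_j^2$, satisfy

$$\mathbb P\Big(\Big\|\sum X_j\Big\|>t\Big)\le2N\exp\Big(-\frac{t^2}{8\|\sum A_j^2\|}\Big).$$

Apply it to real and imaginary parts, using $|\omega_j-1|\le3$. Except with probability $4N^2e^{-\rho^2/288}$,

$$\Big\|\sum_j(\omega_j-1)y_jy_j^\top\Big\|\le\frac\rho{\sqrt h}\qquad\text{for all such }h.$$

On this event, let $v$ be a unit eigenvector of $W$ with eigenvalue $\zeta=(u+\mathrm i\sigma)^2$, where $\sigma\ge0$. Put $a=v^*W_0v\in[0,N]$ and $h=\max\{1,\lceil a\rceil\}$. Then

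$$|\zeta-a|\le\frac{\rho(a+h)}{\sqrt h}\le2\rho\sqrt h .$$

By (2), this forces $\sigma\le2(\rho+1)$.

Finally, $|g_\xi(\zeta)|\le\exp(10\sqrt L\,\sigma+\sigma^2/B)$. Since $B$ is large, integrating against the Gaussian tail in $\rho$ gives $\mathbb E|V|^2\le n^{O(1)}$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** For the kernel $\mathbf 1\{x=x'\}$, the kernel matrix can be generated from the profile by ordering the sample at random. This gives the left inequality.

For the right inequality, take a discrete estimator with error $\varepsilon>R_{\rm disc}(\theta,n)$, and run it on a draw from $Q$. On the event of Theorem 1, its output is within $\varepsilon+\mathrm{osc}(\theta)$ of $\theta(\lambda)$ with probability at least $2/3-\eta>0.6$. Further independent draws from $Q$ require no new data. The median of $O(\log(1/\eta))$ outputs fails with conditional probability at most $\eta$. ∎

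**Corollary 2.** Probability vectors on $d$ symbols at $\ell_1$-distance $y\le\frac12$ have entropies within $y\log(d/y)$ of each other. This gives (a). Truncation maps into vectors of length $t$ and is $2$-Lipschitz in $\ell_1$, which gives (b).

For (c), we have $\sum_i\lambda_i^\alpha\ge\min\{1,d^{1-\alpha}\}$. By Definition 1, this power sum changes by a factor in $[1-\eta',1+\eta']$. ∎

**Corollary 3.** (a) The uniform distribution on $x_1,\dots,x_M$ has rank at most $M$, and its population Vendi score is the target. Draw $N$ indices from $\{1,\dots,M\}$ with replacement, and rename the distinct indices $1,2,\dots$ in order of appearance. By exchangeability, renaming preserves the joint law of the resulting kernel matrix and the target. After renaming, only $x_1,\dots,x_N$ are used.

Apply Corollaries 1 and 2(a) with $d=M$, $\alpha=\delta=1$ and $n=\lfloor N/2\rfloor$. Wu and Yang (2016) give a discrete entropy estimator with root mean squared error

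$$O\Big(\frac M{n\log M}+\frac{\log M}{\sqrt n}\Big)$$

when $n$ is at least a constant multiple of $M/\log M$. The second term and the oscillation are both $O(M/(N\log N))$, which proves (a).

(b) Use the kernel $\mathbf 1\{x=x'\}$. By Valiant and Valiant (2011), there are constants $C_1,\varepsilon_1>0$ such that $N$ samples cannot estimate entropy on $d=\lceil C_1N\log N\rceil$ symbols within $\varepsilon_1$ with probability $2/3$.

The empirical entropy of $M$ samples has bias at most $d/M$ and variance $O(\log^2M/M)$ (Paninski, 2003). For $M\ge4d/\varepsilon_1$, it is therefore within $\varepsilon_1/2$ of the true entropy with probability $1-o(1)$. A predictor with error $\varepsilon_1/2$ and success probability $3/4$ would contradict the lower bound. ∎
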